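# Amplification and Collapse under Hard Clamping in Uniform-Rate Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unconditional discrete diffusion model can be prompted by hard clamping, which holds the observed tokens at their clean values while the others are denoised. Huang et al. bounded the resulting bias under the uniform rate in terms of a worst-case compatibility parameter. Their bound leaves open whether typical prompts are sampled well. We show that they need not be, even with exact scores and exchangeable data. For a prompt of $k$ tokens, a completion of $n$ tokens, and any full-support mixing prior, we determine the limiting token frequencies of the output in three regimes. When $n=O(k)$, the most frequent prompt token is amplified, and the KL error is $\Omega(n)$, whereas discarding the prompt costs only $O(\log n)$. When $k\ll n\ll k^2$, that token fills almost the whole completion. When $n\gg k^2$, the output frequencies no longer depend on the prompt. We then find the exact exponent $E(\theta)$ such that data within distance $e^{-\beta k}$ of an i.i.d. source $\theta$ are always sampled correctly if $\beta>E(\theta)$, and can be sampled with total variation error tending to one if $\beta<E(\theta)$.

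## I. Introduction

Discrete diffusion models generate a sequence by reversing a Markov chain that corrupts its tokens [2], [3]. One of their attractions is zero-shot infilling. The Conditional SEDD sampler [3] inserts the prompt into the input of the unconditional score at every step and updates only the remaining coordinates.

Huang, Liang, Liang, Shroff and Lai [1] call this operation *hard clamping* and analyze it as a score mismatch. They prove that it adds no bias under the absorbing rate [1, Theorem IV.1]. Under the uniform rate, they assume that the prompt $y$ satisfies $q(y\mid x)\ge\gamma$ for every completion $x$. They obtain a KL bound whose bias term grows like $n/\gamma$ for small $\gamma$, where $n$ is the completion length [1, Theorem IV.3].

Since $\gamma\le q(y)$, this bound is exponential in the prompt length $k$ on typical prompts of a source with positive entropy. This is so even when prompt and completion are independent, in which case hard clamping is exact. One might therefore expect the bound to be very pessimistic on ordinary data.

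***Question 1:*** *What does uniform-rate hard clamping generate from a typical prompt of a simple source?*

A natural improvement would replace compatibility by a measure of how strongly the completion depends on the prompt, such as their mutual information.

***Question 2:*** *How close to independent must the data be for hard clamping to be accurate on typical prompts?*

We answer the first question for exchangeable data and the second for arbitrary perturbations of an i.i.d. source.

### A. Our Contributions

**Output of Hard Clamping on Exchangeable Data:** Let the tokens be i.i.d. given a latent distribution drawn from a full-support prior. If the prompt has token frequencies $\theta$, a correct completion has frequencies close to $\theta$. Theorems III.1 and III.5 show that hard clamping produces the following instead.

| Completion length | Limiting token frequencies of the output |
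|---|---|
| $n/(n+k)\to\rho<1$ | an explicit vector $F_\rho(\theta)$ that overweights the most frequent token |
| $k\ll n\ll k^2$ | all mass on the most frequent token |
| $n\gg k^2$ | a fresh draw from the prior |

In the first regime, the KL error is exponentially larger than that of discarding the prompt. For two tokens, the amplification has a phase transition at $n=k$.

**The Exact Breakdown Exponent:** Theorem IV.1 gives an accuracy guarantee that involves neither $\gamma$ nor $n$, and a construction showing that its exponent is optimal. In the construction, the mutual information between prompt and completion is exponentially small, yet the sampler fails on almost every prompt. Hence no bias bound of the form $\mathrm{poly}(n,k)\cdot(\text{mutual information})^c$ with $c>0$ holds.

### B. Related Works

**Bias of Zero-Shot Samplers:** The closest work is [1], which extends the score-mismatch theory of [4] to discrete spaces. It gives a two-coordinate example in which the clamped and conditional scores differ, and it observes an error plateau numerically. It proves no lower bound on the output error. In continuous diffusion, the usual replacement method re-noises the observation [5], and [6] analyzes the bias of a variant. Porteous et al. [7] describe the bias of diffusion posterior sampling through a surrogate path of densities and a Feynman–Kac formula. Our Lemmas C.1 and D.1 use that idea for jump processes.

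**Guidance and Speciation:** Chidambaram et al. [8] show that strong guidance pushes samples toward extreme points of the support. We find a related effect in a sampler with no guidance weight. The signal level $n^{-1/2}$ at which a reverse process selects a mixture component is the speciation scale of [9].

**Random Codebooks:** Random codes that become visible at a prescribed noise level underlie the query lower bounds of [10], [11]. We use this device, which rests on soft covering [12], in Theorem IV.1(ii).

## II. Problem Setup

### A. Uniform-Rate Discrete Diffusion

The vocabulary size $S\ge2$ is fixed. Let $\Delta$ be the probability simplex on $[S]$, with center $u$ and vertices $e_i$. A vector is *positive* if all its entries are. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The *type* $\hat x\in\Delta$ of a string $x$ is its vector of token frequencies.

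The forward process changes each token to each other value at rate $1/S$. We index it by the signal level $\alpha=e^{-t}$. Its kernel $P_\alpha$ keeps each token with probability $\alpha$ and otherwise resamples it uniformly. For a signed measure $r$ on strings, let $r_\alpha=rP_\alpha$. In particular,
$$\phi_\alpha=\alpha\phi+(1-\alpha)u\qquad(\phi\in\Delta).$$
Sampling runs from $\alpha=0$ to $\alpha=1$. All rates are per unit of $\log\alpha$, and $\dot f=\alpha\,\partial_\alpha f$. Constants $C,c>0$ may change from line to line and do not depend on $n$ or $k$.

### B. Hard Clamping under Fixed Observations

Let $(\mathsf X,\mathsf Y)\sim q$ consist of a completion in $[S]^n$ and a prompt in $[S]^k$, and put $d=n+k$. As in [1], $q$ always has full support. Write $x'\sim x$ if the two strings differ in exactly one coordinate. Given a prompt $y$, hard clamping runs the chain $X_\alpha$ with rates
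$$R_\alpha(x,x')=\frac1S\,\frac{q_\alpha(x',y)}{q_\alpha(x,y)},\qquad x'\sim x. \tag{1}$$

The chain starts from the uniform law at level $e^{-T}$, and we let $T\to\infty$. This limit exists for fixed $n,k$. Indeed, the rates are bounded and equal $1/S+O(\alpha)$. Coupling with the stationary chain of rate $1/S$ shows that a chain started below level $a$ is $O(a)$-close to uniform at level $a$.

Let $p_y$ be the law of $X_1$. This is Conditional SEDD with no initialization, estimation, discretization or early-stopping error, so only the score mismatch remains. Define
$$\mathrm{Bias}(q)=\mathbb E\,\mathrm{TV}\big(q(\cdot\mid\mathsf Y),p_{\mathsf Y}\big).$$
As a baseline, one may discard the prompt and output the marginal law of $\mathsf X$. The average KL error of this baseline is exactly the mutual information $I(\mathsf X;\mathsf Y)$.

### C. Exchangeable Data

In Section III, the data law is
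$$q=\int\phi^{\otimes d}\,\Pi(d\phi)$$
for a fixed prior $\Pi$ on $\Delta$ whose support $\Theta$ contains a positive vector. We call $\phi$ a *topic*. The Pólya urn is the case of a Dirichlet prior.

We let $n,k\to\infty$ along a sequence of prompts with $\hat y\to\theta$, where $\theta$ is positive. The posterior of the topic is proportional to $e^{-k\,\mathrm{KL}(\hat y\|\phi)}\Pi(d\phi)$. If $\theta\in\Theta$, it concentrates at $\theta$, so the type of a correct completion tends to $\theta$ in probability.

## III. Hard Clamping on Exchangeable Data

### A. Amplification at Proportional Lengths

Suppose that $\theta$ has a unique largest entry, which we label $\theta(1)$. For positive $z\in\Delta$ and $0<\alpha\le1$, define
$$M_\alpha(z)(i)=\max\{\lambda z(i),\,(1-\alpha)/S\},$$
where $\lambda$ makes the entries sum to one. For $\rho\in[0,1)$, consider the following equation for $\nu=\nu^\alpha\in\Delta$:
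$$\dot\nu(i)=\frac1S\Big(\mu(i)\sum_j\frac{\nu(j)}{\mu(j)}-\frac{\nu(i)}{\mu(i)}\Big),\qquad \mu=M_\alpha(z),\quad z=(1-\rho)\theta+\rho\nu. \tag{2}$$
Appendix A shows that exactly one solution equals $(e_1)_\alpha$ for all small $\alpha$. Let $F_\rho(\theta)$ be its value at $\alpha=1$.

**Theorem III.1.** *Let $\Theta=\Delta$, let $\theta(1)$ be the unique largest entry of $\theta$, and let $n/d\to\rho\in[0,1)$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(|\hat X_1-F_\rho(\theta)|>\varepsilon\big)\le e^{-cn}.$$
*Moreover,*
$$\frac{F_\rho(\theta)(1)}{\theta(1)}>\frac{F_\rho(\theta)(j)}{\theta(j)}\qquad\text{for every }j\ne1.$$
*In particular, $F_\rho(\theta)(1)>\theta(1)$.*

The limit does not depend on the prior. It differs from $\theta$ even at $\rho=0$, where the prompt is much longer than the completion. Intuitively, the score treats the clean prompt as if noise had already flattened its frequencies, and so infers a topic that is too sharp. The proof is in Appendix A.

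**Corollary III.2.** *If $\Pi$ has a positive density and $n/d\to\rho\in[0,1)$, then $\mathrm{Bias}(q)\to1$ and*
$$\mathbb E\,\mathrm{KL}\big(q(\cdot\mid\mathsf Y)\,\|\,p_{\mathsf Y}\big)=\Omega(n),\qquad\text{whereas}\qquad I(\mathsf X;\mathsf Y)\le S\log(n+1).$$

Thus any improvement of [1, Theorem IV.3] must still allow a constant error per generated token on typical prompts of the Pólya urn.

### B. A Phase Transition for Two Tokens

**Corollary III.3.** *Let $S=2$ and $\theta(1)=(1+h)/2$ with $0<h<1$. Write $F_\rho(\theta)(1)=(1+m_\rho(h))/2$. As $h\downarrow0$,*
$$m_\rho(h)\sim\begin{cases}\dfrac{2(1-\rho)}{1-2\rho}\,h, & 0\le\rho<1/2,\\[2mm] h\log(1/h), & \rho=1/2,\\[1mm] \dfrac{h^{2(1-\rho)}}{2\rho-1}, & 1/2<\rho<1.\end{cases}$$

A correct sampler would have $m_\rho(h)=h$. Hard clamping at least doubles a small imbalance to first order, and the factor is unbounded once the completion is as long as the prompt. For example, take a prompt with 51% ones and a completion nine times as long. By (5) below, the limiting fraction of ones in the completion lies between 76% and 79%. Both corollaries are proved in Appendix B.

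### C. Collapse for Long Completions

For longer completions we can treat general priors.

**Assumption III.4.** *There are $\theta^\star\in\Theta$ and $c_0>0$ such that*
$$\langle\theta,\theta^\star-\phi\rangle\ge c_0|\phi-\theta^\star|^2\qquad\text{for all }\phi\in\Theta.$$

This holds whenever the convex hull of $\Theta$ is a polytope on which $\langle\theta,\cdot\rangle$ has a unique maximizer. It therefore covers finite mixtures without ties. It also covers the setting of Theorem III.1, where $\theta^\star=e_1$.

**Theorem III.5.**

*(i) Under Assumption III.4, if $n/k\to\infty$ and $n/k^2\to0$, then $\hat X_1\to\theta^\star$ in probability.*

*(ii) If $n/k^2\to\infty$, then $\hat X_1$ converges in distribution to $\Pi$, for every sequence of prompts.*

Bayes' rule selects the topic that maximizes $\langle\theta,\log\phi\rangle$. Part (i) says that hard clamping selects the one that maximizes $\langle\theta,\phi\rangle$. For a full-support prior, all but $o(n)$ generated tokens therefore equal the most frequent prompt token. For the two topics $(0.6,0.4)$ and $(0.9,0.1)$, a prompt from the first is completed with the frequencies of the second.

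Symmetric examples hide this effect. If all topics have the same Euclidean norm and $\theta\in\Theta$, then $\theta^\star=\theta$ by the Cauchy–Schwarz inequality.

The threshold $k^2$ reflects two scales. At small $\alpha$, the clean prompt contributes evidence of order $k\alpha$ about the topic, and the noisy completion contributes $n\alpha^2$. The prompt's evidence reaches order one first when $n\ll k^2$. The proof is in Appendix C.

## IV. The Breakdown Exponent of Hard Clamping

### A. Matching Upper and Lower Bounds

We now drop exchangeability. For positive $\theta\ne u$, define
$$E(\theta)=\max_{\alpha\in[0,1],\ \phi\in\Delta}\ \sum_i\theta(i)\log\frac{\phi_\alpha(i)}{\theta_\alpha(i)}. \tag{3}$$
We have $0<E(\theta)\le\mathrm{KL}(\theta\|u)$. For the upper bound, the objective is at most $\mathrm{KL}(\theta\|\theta_\alpha)\le\mathrm{KL}(\theta\|u)$. For positivity, let $\phi$ be the point mass on a most frequent token. The objective then vanishes at $\alpha=0$ and has derivative $S(\max_i\theta(i)-|\theta|^2)>0$ there.

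**Theorem IV.1.** *Let $\theta\ne u$ be positive.*

*(i) If $\beta>E(\theta)$, there is $c>0$ such that the following holds for all large $k$, every $n\ge1$ and every law $r$ on $[S]^n$:*
$$\mathrm{TV}(q,r\otimes\theta^{\otimes k})\le e^{-\beta k}\quad\Longrightarrow\quad\mathrm{Bias}(q)\le e^{-ck}.$$

*(ii) If $0<\beta<E(\theta)$, there is $K$ such that, for $k\to\infty$ and any $n\ge Kk$, there are laws $q$ with*
$$\mathrm{TV}(q,\theta^{\otimes d})\le e^{-\beta k},\qquad I(\mathsf X;\mathsf Y)\le(1+\beta k)e^{-\beta k},\qquad\mathrm{Bias}(q)\to1.$$

In part (ii), $q$ is the i.i.d. law mixed with one component of weight $e^{-\beta k}$. Hard clamping completes almost every prompt from that rare component.

The example also has a reading in terms of training error. It satisfies $\mathrm{KL}(\theta^{\otimes d}\|q)\le-\log(1-e^{-\beta k})$. Thus a model can fit i.i.d. data to exponential accuracy and still fail on almost every clamped prompt. The proof is in Appendix D.

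### B. Comparison with Re-Noising

The replacement method [5] draws a forward trajectory $(y_\alpha)$ from the prompt and uses $y_\alpha$ in place of $y$ in (1). Let $\tilde p_y$ be its output law.

**Proposition IV.2.** *For every $q$,*
$$\mathbb E\,\mathrm{KL}\big(q(\cdot\mid\mathsf Y)\,\|\,\tilde p_{\mathsf Y}\big)\le I(\mathsf X;\mathsf Y).$$

With the same scores, re-noising therefore has error $O(\log n)$ in Corollary III.2 and exponentially small error in Theorem IV.1(ii). Those two lower bounds are caused by keeping the prompt clean. The proof is in Appendix E.

## V. Conclusion

We have determined the token frequencies that uniform-rate hard clamping generates on exchangeable data, and the exact exponential scale at which perturbations of an i.i.d. source can make it fail. The compatibility condition of [1] can be replaced by closeness to independence, but the closeness must be exponential in the prompt length. Our results concern a fixed vocabulary and unconditional scores. They do not cover models trained with clean prompts. The window $n\asymp k^2$ and growing vocabularies remain open.

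# Appendix

## A. Proof of Theorem III.1

**Step 1: The limiting equation.** The vectors $\phi_\alpha$ with $\phi\in\Delta$ form the set $\{\mu\in\Delta:\min_i\mu(i)\ge(1-\alpha)/S\}$. By strict concavity and the KKT conditions, $M_\alpha(z)$ is the unique maximizer of $\sum_i z(i)\log\mu(i)$ on this set. Its multiplier is
$$\lambda=\min_{\emptyset\ne A\subseteq[S]}\frac{1-(S-|A|)(1-\alpha)/S}{\sum_{i\in A}z(i)}\in[1/S,1].$$
In (2), every entry of $z$ is at least $(1-\rho)\min_i\theta(i)>0$. Hence $\mu$ is bounded below and Lipschitz in $(\alpha,\nu)$, and the vector field is Lipschitz. It preserves $\Delta$, because (2) is a Kolmogorov equation with rates $\mu(j)/(S\mu(i))$ from $i$ to $j$.

Since $\mu=u+O(\alpha)$, the field equals $u-\nu+O(\alpha)$. A solution started anywhere in $\Delta$ at level $a$ therefore satisfies $|\nu^\alpha-u|\le a/\alpha+C\alpha$. For $\alpha\ge\sqrt a$, this is at most $C_1\alpha$ with $C_1=C+1$.

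We have $M_\alpha(z)=(e_1)_\alpha$ whenever
$$\frac{z(j)}{z(1)}\le\frac{1-\alpha}{1+(S-1)\alpha}\qquad\text{for all }j\neq1.$$
This holds strictly at $(\alpha,\nu)=(0,u)$. So there is $\alpha_0>0$ such that it holds whenever $\alpha\le\alpha_0$ and $|\nu-u|\le C_1\alpha$. In this region, (2) is a linear Kolmogorov equation, and $(e_1)_\alpha$ solves it. That solution extends uniquely to $\alpha=1$, which defines $F_\rho(\theta)$.

Linear Kolmogorov equations contract the $\ell^1$ distance. Applying this on $[\sqrt a,\alpha_0]$ and Grönwall's inequality on $[\alpha_0,1]$ gives
$$|\nu^1-F_\rho(\theta)|\le C\sqrt a \tag{4}$$
for every solution started in $\Delta$ at a level $a\le\alpha_0^2$.

**Step 2: Convergence of the chain.** Consider a coordinate holding token $i$, and let $z'$ be the type of the other $d-1$ tokens. Then $z'=(1-\rho)\theta+\rho\hat x+o(1)$, uniformly in the state. By (1), this coordinate changes to $j$ at rate
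$$\frac1S\,\frac{\int\phi_\alpha(j)\,\Gamma^{d-1}\,d\Pi}{\int\phi_\alpha(i)\,\Gamma^{d-1}\,d\Pi},\qquad \Gamma=\prod_l\phi_\alpha(l)^{z'(l)}.$$

Fix $a>0$. The function $\Gamma$ is continuous on the compact set where $\alpha\in[a,1]$, $\phi\in\Delta$, and the entries of $z'$ are at least a fixed positive constant. Its maximum over $\phi$ is at least $1/S$ and is attained exactly when $\phi_\alpha=M_\alpha(z')$. By compactness, $\Gamma$ stays uniformly below this maximum wherever $|\phi_\alpha-M_\alpha(z')|$ is at least a given positive number.

Since $\Theta=\Delta$, balls of any fixed radius have prior mass bounded below. Hence $\phi_\alpha$ concentrates at $M_\alpha(z')$ under the normalized measure $\Gamma^{d-1}d\Pi$, uniformly in $\alpha\in[a,1]$ and in the state. The rates thus converge uniformly to those in (2).

On $[a,1]$, the process $\hat X_\alpha$ consequently has drift within $o(1)$ of the field (2). Its jumps have size at most $2/n$, and its total jump rate is at most $Cn$. By the exponential martingale inequality, the supremum of its martingale part exceeds any fixed positive number with probability at most $Ce^{-cn}$.

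As in the fluid-limit argument of [13], Grönwall's inequality now applies. With probability at least $1-Ce^{-cn}$, the type $\hat X_1$ is within $\varepsilon/2$ of the endpoint of the solution started from $\hat X_a$. Choosing $a$ small in (4) proves the first assertion.

**Step 3: Strict amplification.** Take the solution that defines $F_\rho(\theta)$ and work on $[\alpha_0,1]$. Put $f(j)=\nu(j)/\mu(j)$ and $\bar f=S^{-1}\sum_jf(j)$, so that
$$\dot\nu(j)=\mu(j)\bar f-f(j)/S.$$
Let $j\ne1$. As long as $z(1)>z(j)$, we have $\mu(1)\ge\mu(j)$, and hence
$$\dot\nu(1)-\dot\nu(j)\ge-\frac{\nu(1)-\nu(j)}{S\mu(1)}.$$
Thus $\nu(1)\ge\nu(j)$ persists, which keeps $z(1)-z(j)\ge(1-\rho)(\theta(1)-\theta(j))>0$. It follows that $\mu(1)=\max_j\mu(j)$ throughout.

All quantities are Lipschitz in $\alpha$. For every $j$ and almost every $\alpha$,
$$\dot f(j)=\bar f-f(j)+V(j)f(j),\qquad V(j):=1-\frac1{S\mu(j)}-\frac{\dot\mu(j)}{\mu(j)}.$$
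The function $V$ is bounded and satisfies $\sum_j\mu(j)V(j)=0$.

Let $A=\{j:\mu(j)>(1-\alpha)/S\}$, which contains $1$. If $j\notin A$, the nonnegative function $\mu(j)-(1-\alpha)/S$ is at a zero, so its derivative vanishes. This gives $V(j)=0$. If $j\in A$, differentiating $\mu(j)=\lambda z(j)$ gives
$$V(j)=V_0-\frac{g(j)}{S\mu(j)},\qquad g(j)=1-\rho\lambda f(j)=\frac{(1-\rho)\theta(j)}{z(j)}>0,$$
where $V_0$ does not depend on $j$.

Set $\omega=\max_j(f(j)-f(1))\ge0$. For $j\in A$,
$$V(j)-V(1)\le\frac{g(1)-g(j)}{S\mu(1)}\le C\omega.$$
Averaging over $A$ with weights $\mu(j)$ gives $-V(1)\le C\omega$. Hence $V(j)-V(1)\le C\omega$ holds for $j\notin A$ too. The identity
$$\dot f(j)-\dot f(1)=(V(j)-1)\big(f(j)-f(1)\big)+\big(V(j)-V(1)\big)f(1)$$
then yields $\dot\omega\le C\omega$ almost everywhere. Since $\omega=0$ at $\alpha_0$, it vanishes identically.

Near $\alpha=1$ we have $\mu=z$, and all quantities are continuously differentiable. Suppose that $f(j)=f(1)$ at $\alpha=1$ for some $j\ne1$. Then $g(j)=g(1)>0$ and $\mu(j)<\mu(1)$, so $V(j)<V(1)$. The last identity gives $f(j)>f(1)$ just before $\alpha=1$, contradicting $\omega=0$.

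Therefore $\nu(1)/z(1)>\nu(j)/z(j)$ at $\alpha=1$. Since $\nu(j)/z(j)$ is a strictly increasing function of $\nu(j)/\theta(j)$, the second assertion follows. ∎

## B. Proofs of Corollaries III.2 and III.3

**Corollary III.2.** Realize the prompts as prefixes of one infinite exchangeable sequence. Almost surely, their types converge to a positive $\theta$ with a unique largest entry. Let $\mathcal A$ be the set of completions whose type is within $|F_\rho(\theta)-\theta|/3$ of $\theta$. Then $q(\mathcal A\mid y)\to1$, while $p_y(\mathcal A)\le e^{-cn}$ by Theorem III.1.

Hence the total variation distance tends to one. Data processing also gives
$$\mathrm{KL}\big(q(\cdot\mid y)\,\|\,p_y\big)\ge q(\mathcal A\mid y)\log\frac1{p_y(\mathcal A)}-\log2,$$
so $\liminf\mathrm{KL}/n>0$ almost surely. Fatou's lemma gives both averaged statements.

Given its type, $\mathsf X$ is uniform on its type class and independent of $\mathsf Y$. There are at most $(n+1)^S$ types, which bounds the mutual information. ∎

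**Corollary III.3.** Put $m=\nu(1)-\nu(2)$, $\zeta=(1-\rho)h+\rho m$ and $v=\min\{\zeta,\alpha\}$. Equation (2) becomes
$$\dot m=v-(m-v)\frac{1+v^2}{1-v^2}.$$
For $\alpha\le h$, the solution is $m=v=\alpha$.

From $\alpha=h$ onward, solve the equation with $v=\zeta$. At $m=h$ the derivative is $h>0$, so $m\ge h$. Thus $\zeta\le m$ and $\dot m\le m$, which gives $\zeta\le m\le\alpha$. The choice $v=\zeta$ is therefore consistent, and we have found the solution of (2).

In the variable $s=\log(\alpha/h)\in[0,L]$, where $L=\log(1/h)$, it satisfies
$$m'=2(1-\rho)h+(2\rho-1)m-(1-\rho)(m-h)\frac{2\zeta^2}{1-\zeta^2},\qquad m(0)=h.$$
Dropping the last term leaves a linear equation with solution
$$\ell(s)=h\Big(1+\int_0^se^{(2\rho-1)r}\,dr\Big),$$
and comparison gives $m\le\ell$. If $\ell(L)<1$, the dropped term has magnitude at most $2(1-\rho)m\,\ell^2/(1-\ell^2)$. An integrating factor then gives
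$$\ell(L)\exp\Big(-2(1-\rho)\int_0^L\frac{\ell^2}{1-\ell^2}\,ds\Big)\le m_\rho(h)\le\ell(L). \tag{5}$$
As $h\downarrow0$, the quantity $\ell(L)$ has the three stated asymptotics. In each case $L\,\ell(L)^2\to0$, so the exponential factor tends to one. ∎

## C. Proof of Theorem III.5

Define the rescaled type
$$W_\alpha=u+(\hat X_\alpha-u)/\alpha.$$
Let $\mathbb P^{\rm free}$ be the law of the exact reverse chain for the marginal of $\mathsf X$. This is the forward process read backward [2]. Under it, there is a topic $\phi\sim\Pi$ given which $X_\alpha\sim\phi_\alpha^{\otimes n}$ for every $\alpha$.

We use two lemmas, proved in Appendix F. Both hold for arbitrary prompts.

**Lemma C.1.** *For $b<1$ and every event $\mathcal A$ determined by the path up to level $b$,*
$$\mathbb P(\mathcal A)\le e^{2Skb/(1-b)}\,\mathbb P^{\rm free}(\mathcal A).$$

**Lemma C.2.** *Let $k\le n$. For every $\varepsilon>0$ there is $K$ such that, if $a\to0$ and $a\ge K\max\{k/n,n^{-1/2}\}$, then*
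$$\limsup\mathbb P\big(|\hat X_1-W_a|>\varepsilon\big)\le\varepsilon.$$

**Part (i).** Consider the law on topics proportional to $\phi_\alpha^{\otimes d}(X_\alpha,y)\,\Pi(d\phi)$. Call it the *clamped posterior*, and let $\bar\phi^\alpha$ be its mean. The rate at which a token changes from $i$ to $j$ is the clamped posterior mean of $\phi_\alpha(j)/(S\phi_\alpha(i))$. For $\alpha\le1/2$, this is
$$\frac1S+\alpha\big(\bar\phi^\alpha(j)-\bar\phi^\alpha(i)\big)+O(\alpha^2).$$
Summing inflows and outflows shows that $\hat X_\alpha$ has drift
$$u-\hat X_\alpha+2\alpha(\bar\phi^\alpha-u)+O\big(\alpha|\hat X_\alpha-u|+\alpha^2\big).$$
Multiplying by the integrating factor $\alpha$ gives
$$\alpha(\hat X_\alpha-u)=\int_0^\alpha\Big[2r(\bar\phi^r-u)+O\big(r|\hat X_r-u|+r^2\big)\Big]dr+N_\alpha.$$
Here $N$ is a martingale with $\mathbb E|N_\alpha|^2\le C\alpha^2/n$, because the type makes jumps of size at most $2/n$ at total rate at most $Cn$.

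This identity first gives $\mathbb E|\hat X_\alpha-u|\le C(\alpha+n^{-1/2})$. Substituting that bound back and dividing by $\alpha^2$, we obtain
$$\mathbb E\Big|W_\alpha-\frac1{\alpha^2}\int_0^\alpha2r\,\bar\phi^r\,dr\Big|\le C\Big(\alpha+\frac1{\alpha\sqrt n}\Big). \tag{6}$$

Fix $s>0$ and put $\alpha=sk/n$. Then $\alpha\to0$, $\alpha\sqrt n\to\infty$ and $k\alpha\to\infty$. The right side of (6) tends to zero, so $|W_\alpha|\le2$ with probability tending to one.

Up to a term independent of $\phi$, the log-density of the clamped posterior with respect to $\Pi$ is
$$\sum_i\big(k\hat y(i)+n\hat X_\alpha(i)\big)\log\big(1+\alpha(S\phi(i)-1)\big).$$
On the event $|W_\alpha|\le2$, a Taylor expansion shows that, again up to such a term, this equals
$$Sk\alpha\langle\hat y,\phi\rangle-\frac{Sn\alpha^2}2|\phi-W_\alpha|^2+O(k\alpha^2+n\alpha^3).$$
Since $n\alpha^2=sk\alpha$, the density is proportional to $\exp\{-Sk\alpha(\Psi(\phi)+o(1))\}$, uniformly, where
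$$\Psi(\phi)=\langle\theta,\theta^\star-\phi\rangle+\frac s2|\phi-W_\alpha|^2.$$

These functions $\Psi$ are uniformly bounded and uniformly Lipschitz. Every neighborhood of $\theta^\star$ has positive prior mass, and $k\alpha\to\infty$. So the clamped posterior mean of $\Psi$ is at most $\Psi(\theta^\star)+o(1)$. Assumption III.4 and Jensen's inequality now give, on the same event,
$$c_0|\bar\phi^\alpha-\theta^\star|^2\le\frac s2|W_\alpha-\theta^\star|^2+o(1). \tag{7}$$

Define $D(s)=\limsup\mathbb E|W_{sk/n}-\theta^\star|$. By (6), $D\le2$. Combining (6), (7) and the reverse Fatou lemma yields
$$D(s)\le\frac1{s^2}\int_0^s2r\sqrt{\frac r{2c_0}}\,D(r)\,dr\le\sqrt{\frac2{c_0}}\int_0^s\frac{D(r)}{\sqrt r}\,dr.$$
The kernel $r^{-1/2}$ is integrable at zero, so Grönwall's inequality gives $D\equiv0$. Lemma C.2 with $a=Kk/n$ proves (i).

**Part (ii).** Take $a=(k\sqrt n)^{-1/2}$. Then $ka\to0$ and $a\sqrt n\to\infty$. By Lemma C.1, the laws of $X_a$ under $\mathbb P$ and $\mathbb P^{\rm free}$ are at total variation distance $o(1)$. Under $\mathbb P^{\rm free}$,
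$$\mathbb E|W_a-\phi|^2\le\frac1{na^2}\to0.$$
Hence $W_a$ converges in distribution to $\Pi$ under both laws. Since $k/n\le n^{-1/2}$ eventually, Lemma C.2 transfers this limit to $\hat X_1$. ∎

## D. Proof of Theorem IV.1

Fix a prompt $y$. Let $p^\alpha$ be the law of $X_\alpha$, and let $L^\alpha$ be the generator with rates (1). Let $\sigma^\alpha$ be the law of the clean completion given that the *noised* prompt equals $y$:
$$\sigma^\alpha(x)\propto\sum_{y'}q(x,y')P_\alpha(y',y).$$
In particular, $\sigma^1=q(\cdot\mid y)$. The next two lemmas are proved in Appendix F.

**Lemma D.1.** *If a path of laws satisfies $\dot\pi^\alpha=\pi^\alpha L^\alpha+\xi^\alpha$, then*
$$\|p^b-\pi^b\|_1\le\|p^a-\pi^a\|_1+\int_a^b\|\xi^\alpha\|_1\,\frac{d\alpha}\alpha. \tag{8}$$
*In particular,*
$$\|p^b-\sigma^bP_b\|_1\le\int_0^b\|(\partial_\alpha\sigma^\alpha)P_\alpha\|_1\,d\alpha. \tag{9}$$

**Lemma D.2.** *For $0<a<b<1$ there is $c_1>0$ such that, for all large $n$, some law $r$ on $[S]^n$ satisfies*
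$$\|r_\alpha-\theta_\alpha^{\otimes n}\|_1\le e^{-c_1n}\quad(\alpha\le a),\qquad\sum_x\min\{r_\alpha(x),\theta_\alpha^{\otimes n}(x)\}\le e^{-c_1n}\quad(\alpha\ge b).$$

Throughout this appendix, $\epsilon=e^{-\beta k}$.

**Part (i).** Let $\eta=q-r\otimes\theta^{\otimes k}$, so that $\|\eta\|_1\le2\epsilon$. Define
$$\ell_\alpha(y',y)=\frac{P_\alpha(y',y)}{\theta_\alpha^{\otimes k}(y)},\qquad \ell^*=\max_{\alpha\in[0,1]}\ell_\alpha,\qquad\Lambda(y)=\sum_{x,y'}|\eta(x,y')|\,\ell^*(y',y).$$
With $\chi^\alpha(x)=\sum_{y'}\eta(x,y')\ell_\alpha(y',y)$, we have
$$\sigma^\alpha=\frac{r+\chi^\alpha}{1+\sum_x\chi^\alpha(x)},\qquad\|\chi^\alpha\|_1\le\Lambda(y).$$

The nonnegative function $\alpha\mapsto\ell_\alpha$ is a ratio of polynomials of degree at most $k$. Unless it is constant, it takes each value at most $k$ times. Its variation on $[0,1]$ is therefore at most $k\ell^*$, and
$$\int_0^1\|\partial_\alpha\chi^\alpha\|_1\,d\alpha\le k\Lambda(y).$$
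If $\Lambda(y)\le1/2$, then $\|\partial_\alpha\sigma^\alpha\|_1\le4\|\partial_\alpha\chi^\alpha\|_1$, and (9) gives
$$\mathrm{TV}\big(q(\cdot\mid y),p_y\big)\le2k\Lambda(y). \tag{10}$$
If $\Lambda(y)>1/2$, this inequality is trivial.

We now average over a type class $\mathcal T$ with type $\hat y$. Fix $y'$ and let $\phi$ be its type. By symmetry, $P_\alpha(y',\mathcal T)$ depends on $y'$ only through $\phi$. The type class of $\phi$ has $\phi^{\otimes k}$-probability at least $(k+1)^{-S}$. Hence
$$P_\alpha(y',\mathcal T)\le(k+1)^S\,\phi_\alpha^{\otimes k}(\mathcal T).$$
For $y\in\mathcal T$, the function $\alpha\mapsto\ell_\alpha(y',y)$ depends on $y$ only through its Hamming distance to $y'$. Exchanging the maximum over $\alpha$ with the sum over $y$ thus costs a factor of at most $k+1$. It follows that
$$\frac1{|\mathcal T|}\sum_{y\in\mathcal T}\ell^*(y',y)\le(k+1)^{S+1}\Big[\max_{\alpha,\phi}\prod_i\Big(\frac{\phi_\alpha(i)}{\theta_\alpha(i)}\Big)^{\hat y(i)}\Big]^k.$$

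The product is jointly continuous in $(\hat y,\alpha,\phi)$ for positive $\hat y$. So the bracket tends to $e^{E(\theta)}$ as $\hat y\to\theta$. Choose $\beta'\in(E(\theta),\beta)$ and a neighborhood of $\theta$ on which the bracket is at most $e^{\beta'}$. Under $\theta^{\otimes k}$, the type lies outside this neighborhood with probability at most $Ce^{-ck}$.

Replacing the law of $\mathsf Y$ by $\theta^{\otimes k}$ changes the average error by at most $\epsilon$. Averaging (10) therefore gives
$$\mathrm{Bias}(q)\le\epsilon+Ce^{-ck}+4k(k+1)^{S+1}e^{-(\beta-\beta')k}.$$
No constant depends on $n$, $r$ or $q$, which proves (i).

**Part (ii).** The objective in (3) is zero at $\alpha=0$ and nonpositive at $\alpha=1$. By continuity, there are a positive $\phi$, levels $0<a<b<1$ and $\zeta>0$ such that it is at least $\beta+2\zeta$ for all $\alpha\in[a,b]$. Take $r$ from Lemma D.2 and set
$$q=(1-\epsilon)\,\theta^{\otimes d}+\epsilon\,r\otimes\phi^{\otimes k}.$$
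Then $\mathrm{TV}(q,\theta^{\otimes d})\le\epsilon$. Prompt and completion are independent given the component. Hence $I(\mathsf X;\mathsf Y)$ is at most the binary entropy of $\epsilon$, which is at most $(1+\beta k)\epsilon$.

For this law, $\sigma^\alpha=(1-w_\alpha)\theta^{\otimes n}+w_\alpha r$, with odds
$$Z_\alpha=\frac{w_\alpha}{1-w_\alpha}=\frac{\epsilon}{1-\epsilon}\,\frac{\phi_\alpha^{\otimes k}(y)}{\theta_\alpha^{\otimes k}(y)}.$$
Since $\phi$ and $\theta$ are positive, $|\partial_\alpha\log Z_\alpha|\le Ck$ and $Z_\alpha\ge e^{-Ck}$ on $[0,1]$. In particular, $|\partial_\alpha w_\alpha|\le Ck(1-w_\alpha)$.

With probability tending to one, the prompt has type close enough to $\theta$ that $Z_\alpha\ge e^{\zeta k}$ on $[a,b]$. Fix such a prompt. Splitting the integral in (9) at $a$ gives
$$\|p^b-r_b\|_1\le Cke^{-c_1n}+2Cke^{-\zeta k}+2e^{-\zeta k}=o(1). \tag{11}$$

It remains to show that the chain keeps following $r_\alpha$ after level $b$. Let $R^\theta$ and $R^r$ be the exact reverse rates for $\theta^{\otimes n}$ and $r$. For $\alpha<1$,
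$$R_\alpha(x,x')=v(x)R^\theta(x,x')+(1-v(x))R^r(x,x'),\qquad v(x)=\frac{\theta_\alpha^{\otimes n}(x)}{\theta_\alpha^{\otimes n}(x)+Z_\alpha r_\alpha(x)}.$$
The path $\pi^\alpha=r_\alpha$ therefore satisfies the hypothesis of (8) with
$$\|\xi^\alpha\|_1\le2\sum_xr_\alpha(x)v(x)\sum_{x'\sim x}\big|R^\theta(x,x')-R^r(x,x')\big|.$$

We bound this in two ways. First, $r_\alpha v\le e^{Ck}\min\{r_\alpha,\theta_\alpha^{\otimes n}\}$. Every reverse rate is at most $1/(1-\alpha)$, since entries of the one-token kernel have ratio at most $S/(1-\alpha)$. For $\alpha\ge b$ and $n\ge Kk$ with $K$ large, Lemma D.2 thus gives
$$\|\xi^\alpha\|_1\le\frac{2Sn\,e^{-c_1n/2}}{1-\alpha}.$$
Second, $R^\theta\le C$ and $\sum_xr_\alpha(x)\sum_{x'\sim x}R^r(x,x')\le n$, so $\|\xi^\alpha\|_1\le Cn$.

Use the first bound on $[b,1-n^{-2}]$ and the second on the remaining interval. Then (8) and (11) give $\|p_y-r\|_1=o(1)$, uniformly over the prompts considered.

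Finally, $\mathbb E\,w_1=\epsilon$, so $\mathbb E\,\mathrm{TV}(q(\cdot\mid\mathsf Y),\theta^{\otimes n})\le\epsilon$. Also, $\mathrm{TV}(r,\theta^{\otimes n})\to1$ by Lemma D.2. Hence $\mathrm{Bias}(q)\to1$. ∎

## E. Proof of Proposition IV.2

Let $\psi(a,b)=a\log(a/b)-a+b$. We use the standard formula for two finite-state chains with bounded positive rates $A$ and $B$ on the same edges. The KL divergence of their path laws is that of their initial laws plus the time integral of $\mathbb E\sum_{x'}\psi(A,B)$, evaluated along the first chain. The initial terms below vanish as $T\to\infty$.

Run the forward process $(\mathsf X_\alpha,\mathsf Y_\alpha)$ from $(\mathsf X,\mathsf Y)\sim q$. At $x=\mathsf X_\alpha$ and $x'\sim x$, define
$$A=\frac{\mathbb P(\mathsf X_\alpha=x'\mid\mathsf Y)}{S\,\mathbb P(\mathsf X_\alpha=x\mid\mathsf Y)},\qquad B=\frac{q_\alpha(x',\mathsf Y_\alpha)}{S\,q_\alpha(x,\mathsf Y_\alpha)},\qquad B_0=\frac{\mathbb P(\mathsf X_\alpha=x')}{S\,\mathbb P(\mathsf X_\alpha=x)}.$$
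Given the whole prompt trajectory, the correct reverse chain has rates $A$, and the replacement sampler has rates $B$.

Bayes' rule gives $B=\mathbb E[A\mid\mathsf X_\alpha,\mathsf Y_\alpha]$. Since $B_0$ depends only on $\mathsf X_\alpha$, expanding $\psi$ gives the Bregman identity [14]
$$\mathbb E\,\psi(A,B_0)=\mathbb E\,\psi(A,B)+\mathbb E\,\psi(B,B_0).$$
By convexity of KL and data processing,
$$\mathbb E\,\mathrm{KL}\big(q(\cdot\mid\mathsf Y)\|\tilde p_{\mathsf Y}\big)\le\int_0^1\mathbb E\sum_{x'}\psi(A,B)\frac{d\alpha}\alpha\le\int_0^1\mathbb E\sum_{x'}\psi(A,B_0)\frac{d\alpha}\alpha.$$
The last integral is the mutual information between $\mathsf Y$ and the path $(\mathsf X_\alpha)$. That path contains $\mathsf X$ and is independent of $\mathsf Y$ given $\mathsf X$. The integral therefore equals $I(\mathsf X;\mathsf Y)$. ∎

## F. Proof of Supporting Lemmas

Let $Gf(x)=S^{-1}\sum_{x'\sim x}(f(x')-f(x))$ be the forward generator on $[S]^n$. It is symmetric, and $\dot r_\alpha=-Gr_\alpha$ for every fixed measure $r$.

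We need one change-of-measure formula. Let $f^\alpha(x)$ equal $q_\alpha(x,y)$ up to a positive smooth factor that depends only on $\alpha$. Let $r$ be a full-support law, and put $h^\alpha=f^\alpha/r_\alpha$. From a common starting state, the path density on $[a,b]$ of the chain (1), relative to the exact reverse chain for $r$, is
$$\frac{h^b(X_b)}{h^a(X_a)}\exp\Big(-\int_a^b\frac{\dot f^\alpha+Gf^\alpha}{f^\alpha}(X_\alpha)\,\frac{d\alpha}\alpha\Big). \tag{12}$$
Indeed, the product of the rate ratios over the jumps telescopes to $h^b(X_b)/h^a(X_a)$ times $\exp(-\int(\dot h/h)\,d\alpha/\alpha)$. The difference of the total jump rates is $Gf/f-Gr_\alpha/r_\alpha$. Finally, $\dot h/h=\dot f/f+Gr_\alpha/r_\alpha$.

### Proof of Lemma C.1

Let $r$ be the marginal law of $\mathsf X$, and take
$$f^\alpha(x)=\int\phi_\alpha^{\otimes n}(x)H^\alpha(\phi)\,\Pi(d\phi),\qquad H^\alpha(\phi)=S^k\phi_\alpha^{\otimes k}(y).$$
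We have $H^0=1$ and $|\partial_\alpha\log H^\alpha|\le Sk/(1-b)$ for $\alpha\le b$. The function $h^\alpha$ is an average of $H^\alpha(\phi)$. Hence $h^b\le e^{Skb/(1-b)}$, and $h^a\to1$ as $a\to0$.

The operator $\alpha\partial_\alpha+G$ annihilates $\phi_\alpha^{\otimes n}$. Thus $(\dot f+Gf)/f$ is an average of $\dot H/H$, and the exponential in (12) is at most $e^{Skb/(1-b)}$. As $a\to0$, both starting laws tend to the uniform law, and the claim follows. ∎

### Proof of Lemma C.2

**Step 1: Levels close to one.** Put $\kappa=(1-\alpha)/(1+(S-1)\alpha)$. With $d_H$ the Hamming distance, take
$$f^\alpha(x)=\sum_{v\in[S]^d}q(v)\,\kappa^{d_H(v,(x,y))}.$$
Since $\Theta$ contains a positive vector and $d\le2n$, we have $\min q\ge e^{-Cn}$. Thus $e^{-Cn}\le f\le1$. As a function of $\log\kappa$, the function $\log f$ is convex, nondecreasing, and zero at $\kappa=1$. Therefore
$$0\le\frac{\partial\log f}{\partial\log\kappa}\le\frac{Cn}{\log(1/\kappa)}.$$

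For $\eta\le1/2$, consider the interval on which $\kappa\in[\eta^2,\eta]$. Its length in $\log\alpha$ is at most $2S\eta$, and on it
$$\int\max_x|\dot f/f|\,\frac{d\alpha}\alpha\le Cn\log2.$$
Also, $-Gf/f\le n$. By (12) with $r$ uniform, the path density on this interval relative to the chain of constant rates $1/S$ is at most $e^{C'n}$, uniformly in $\eta$.

Under the latter chain, the number $J$ of jumps is Poisson with mean at most $2S\eta n$, so $\mathbb E\,\eta^{-J}\le e^{2Sn}$. Under hard clamping, it follows that
$$\mathbb P(J\ge m)\le e^{C_2n}\eta^m,$$
with $C_2$ independent of $\eta$.

For each $j\ge0$, apply this with $\eta^{2^j}$ in place of $\eta$ and with
$$m_j=\frac{(C_2+2+j)\,n}{2^j\log(1/\eta)}.$$
With probability at least $1-e^{-n}$, the chain makes at most $\sum_jm_j\le Cn/\log(1/\eta)$ jumps after $\kappa$ reaches $\eta$. Moreover, $|W_b-\hat X_b|\le1/b-1$. So we can fix $b<1$, depending on $\varepsilon$, such that
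$$\mathbb P\big(|\hat X_1-W_b|>\varepsilon/2\big)\le e^{-n}.$$

**Step 2: From $a$ to $b$.** Let $a_j=\min\{2^ja,b\}$ and $\varepsilon_j=\varepsilon2^{-j/4}/16$, so that $\sum_{j\ge0}\varepsilon_j\le\varepsilon/2$. Under $\mathbb P^{\rm free}$, given the topic, $W_\alpha-\phi=(\hat X_\alpha-\phi_\alpha)/\alpha$.

For each $j$ with $a_j<b$, apply Hoeffding's inequality at the levels $a_j$ and $a_{j+1}$, and then Lemma C.1. This gives
$$\mathbb P\big(|W_{a_{j+1}}-W_{a_j}|>\varepsilon_j\big)\le4S\exp\Big(\frac{4S}{1-b}\,2^jka-c\,\varepsilon^2\,2^{3j/2}na^2\Big).$$
By hypothesis, $ka\le na^2/K$ and $na^2\ge K^2$. For large $K$, the right side is at most $4S\exp(-c\varepsilon^2K^22^{3j/2}/2)$, and these bounds sum to at most $\varepsilon$. Together with Step 1, this proves the lemma. ∎

### Proof of Lemma D.1

The difference $p^\alpha-\pi^\alpha$ solves the forward equation for $L^\alpha$ with source $-\xi^\alpha$. Markov kernels contract $\ell^1$, so variation of constants gives (8).

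For (9), take $\pi^\alpha=\sigma^\alpha P_\alpha$, which is proportional to $q_\alpha(\cdot,y)$. By (1),
$$(\pi^\alpha L^\alpha)(x)=\frac1S\sum_{x'\sim x}\big(\pi^\alpha(x)-\pi^\alpha(x')\big)=-G\pi^\alpha(x).$$
Hence $\dot\pi^\alpha=\pi^\alpha L^\alpha+\dot\sigma^\alpha P_\alpha$. Both $p^a$ and $\pi^a$ tend to the uniform law as $a\to0$, so (8) gives (9). ∎

### Proof of Lemma D.2

This is the usual random coding argument [12]. Define
$$\imath_\alpha(v,x)=\log\frac{P_\alpha(v,x)}{\theta_\alpha^{\otimes n}(x)}.$$
For $v\sim\theta^{\otimes n}$, $x\sim P_\alpha(v,\cdot)$ and $\alpha<1$, this is a sum of $n$ bounded i.i.d. variables. Their mean is the one-token mutual information $J(\alpha)$.

The function $J$ is convex, zero at $0$, and positive elsewhere, so $J(a)<J(b)$. Choose
$$J(a)<\tau_1<\tau<\tau_2<J(b).$$
Let $r$ be the empirical law of $m=\lceil e^{\tau n}\rceil$ independent words $v_l\sim\theta^{\otimes n}$.

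For each $x$, the ratio $r_a(x)/\theta_a^{\otimes n}(x)$ is the average of the $m$ independent variables $e^{\imath_a(v_l,x)}$, each of mean one. Split each variable according to whether $\imath_a\le\tau_1n$. The truncated part has variance at most $e^{\tau_1n}$. Hence
$$\mathbb E\|r_a-\theta_a^{\otimes n}\|_1\le\sqrt{e^{\tau_1n}/m}+2\,\mathbb P(\imath_a>\tau_1n).$$

Next, let $\mathcal D=\{x:\imath_b(v_l,x)>\tau_2n\text{ for some }l\}$. Then
$$\theta_b^{\otimes n}(\mathcal D)\le me^{-\tau_2n},\qquad\mathbb E\,r_b(\mathcal D^c)\le\mathbb P(\imath_b\le\tau_2n).$$
The overlap $\sum_x\min\{r_b(x),\theta_b^{\otimes n}(x)\}$ is at most $\theta_b^{\otimes n}(\mathcal D)+r_b(\mathcal D^c)$.

By Hoeffding's inequality, all these bounds are exponentially small in $n$. Some codebook therefore satisfies both claims, at levels $a$ and $b$ respectively. Data processing extends them to $\alpha\le a$ and $\alpha\ge b$. ∎
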